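\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xR}{x_{\mathrm{R}}}
\newcommand{\xE}{x_{\mathrm{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{\bf When One Proximal Point Pass Yields Exact Robust Optimization Solutions: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the radius of an uncertainty set usually requires a whole family of robust solutions. Hao and Zhang proposed to obtain this family from a single run of the proximal point method (PPM), started at the most robust solution. We determine when every iterate of this procedure is Pareto efficient for every linear nominal objective. For any compact convex domain and any smooth, strictly convex uncertainty set, this happens if and only if the paths of robust solutions do not branch. If they branch, no other Bregman distance repairs the method. Under ellipsoidal uncertainty, a polytope is exact if and only if each face of dimension at least two contains the minimum-variance point of its affine hull. On the simplex this reads $\Sigma_{SS}^{-1}e\ge0$ for all $|S|\ge3$. The criterion corrects the original exactness theorem and is strictly weaker than the monotonicity condition of later work. We also classify the exact domains with real-analytic boundary under ellipsoidal uncertainty: they are generated by isoparametric hypersurfaces of the sphere.
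\end{abstract}

\section{Introduction}

A robust model protects a decision against perturbations at some cost in nominal performance, and the radius of the uncertainty set fixes the balance \citep{BN,BS}. A suitable radius is seldom known in advance, so the model is solved many times. \citet{HZ24} suggested computing only the most robust solution and then running the proximal point method (PPM) on the nominal problem. Their main theorem asserts that the iterates are exactly Pareto efficient when the domain is the simplex and the uncertainty set is an ellipsoid whose matrix satisfies $\Sigma^{-1}e\ge0$.

The closest later work is \citet{HZ25}. It treats convex domains and more general uncertainty sets, bounds the error of the iterates, and gives two sufficient conditions for the error to vanish. One is that the domain is a monotone polyhedron, meaning that a solution path never leaves a face it has entered. The other is that the domain and the uncertainty set are polar to each other. In the Euclidean case, \citet[Theorem~3.2]{GNR} showed that a polytope is monotone if and only if its minimum-norm point is relatively interior and every face contains the minimum-norm point of its affine hull. In imaging, \citet{BGMEC} and \citet{BBCN} gave sufficient conditions for a dual, continuous-time version of the same identity. These results identify the elapsed time of the algorithm with the regularization parameter. A decision maker needs less: each iterate should be a robust solution for \emph{some} radius.

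We give necessary and sufficient conditions for this property. Theorem~\ref{thm:main} covers all compact convex domains and all smooth, strictly convex uncertainty sets. Theorem~\ref{thm:poly} makes the condition explicit for polytopes, where nothing is required of the edges. It yields, for every $n\ge3$, an open set of matrices $\Sigma$ for which the simplex is exact but not monotone. Theorem~\ref{thm:smooth} classifies the exact domains with analytic boundary under ellipsoidal uncertainty. The polarity condition gives only the centered ball in this class, whereas we find a family of exact domains for every isoparametric hypersurface.

The necessary conditions also show that Theorem~1 of \citet{HZ24} does not hold as stated. Its proof invokes a theorem of \citet{ISC} for distance-generating functions whose gradient blows up at the boundary, and a quadratic is not such a function. Section~\ref{sec:ex} gives an instance with four assets that satisfies their hypothesis and has a dominated second iterate.

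\section{Problem Setting and Main Idea}

\subsection{Notations}
Throughout, $\X\subset\R^n$ is compact and convex, of dimension $d\ge2$. (On a segment the iterates are trivially efficient.) Let $L$ be the linear space parallel to $\aff\X$. The interior and boundary of $\X$ are taken in $\aff\X$. Cost vectors and gradients are identified with their projections onto $L$. The normal cone at $x$ is $N(x)=\{w\in L:\ip{w}{y-x}\le0\ \forall y\in\X\}$. A set $A$ is \emph{star-shaped} if $\theta A\subset A$ for all $\theta\in[0,1]$. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $\Delta^n$ for the simplex in $\R^n$, and $\Pi_C$ for the Euclidean projection onto $C$.

\subsection{Problem Setting}
Let $\Xi\subset\R^n$ be a smooth, strictly convex body with $0$ in its interior, and let $\sigma(x)=\max_{\xi\in\Xi}\ip{\xi}{x}$. With $c=-a_0$, the robust problem of radius $\alpha$ is
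\[
(\mathrm{RC}_\alpha)\qquad \min_{x\in\X}\max_{\xi\in\alpha\Xi}\ip{a_0+\xi}{x}=\min_{x\in\X}\ -\ip{c}{x}+\alpha\sigma(x).
\]
A \emph{kernel} is a function that is continuously differentiable near $\X$ and strictly convex on $\X$. The \emph{risk} $\varphi=\sigma^2/2$ is a kernel. The \emph{ellipsoidal case} is $\varphi(x)=\ip{x}{\Sigma x}/2$ with $\Sigma\succ0$. Outside that case, our proofs of exactness and of its failure use only that $\varphi$ is a kernel.

The most robust solution is $\xR=\arg\min_\X\varphi$. Let $\xE(c)$ be the point of least risk among the maximizers of $\ip{c}{\cdot}$ on $\X$. The \emph{robust path} $\Gamma(c)$ is the set of Pareto efficient points for maximizing $\ip{c}{\cdot}$ and minimizing $\varphi$. It consists of $\xR$, $\xE(c)$ and the solutions of $(\mathrm{RC}_\alpha)$ for $0<\alpha<\infty$; see Section~\ref{sec:impl}.

For a kernel $\psi$, put $D_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}$. The PPM with steps $h_k>0$ is
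\begin{equation}\label{eq:ppm}
x_0=\xR,\qquad x_{k+1}=\arg\min_{x\in\X}\ -\ip{c}{x}+h_k^{-1}D_\psi(x,x_k).
\end{equation}
Unless stated otherwise, $\psi=\varphi$. In the ellipsoidal case this is the method of \citet{HZ24}, with their $\lambda_k=1/(2h_k)$.

\begin{definition}
The PPM is \emph{exact} if $x_k\in\Gamma(c)$ for every $c$, every choice of steps and every $k$.
\end{definition}

\subsection{Main Idea}
A proximal step remembers the current point but forgets the multipliers of the constraints. A step from an efficient point $x$ therefore lands on the robust path of a \emph{different} cost vector, whose path also passes through $x$. This does no harm if the two paths continue together.

For $x\in\Gamma(c)$, the \emph{tail} from $x$ is $\{y\in\Gamma(c):\ip{c}{y}\ge\ip{c}{x}\}$.

\begin{definition}
The robust paths \emph{do not branch} if, whenever $x\in\Gamma(c)\cap\Gamma(c')$ and $x\ne\xR$, one of the two tails from $x$ contains the other.
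\end{definition}

Such paths may merge, may stop at different points, and may leave a face. The last possibility takes us beyond monotonicity.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Proximal Steps and Robust Paths}
Let $g(x)\in L$ be the gradient of $\varphi$, and let $P(z)=\arg\max_{x\in\X}\{\ip{z}{x}-\varphi(x)\}$. The maximizer is unique and $\X$ is compact, so $P$ is continuous. The optimality condition is
\begin{equation}\label{eq:kkt}
x=P(z)\iff z-g(x)\in N(x).
\end{equation}
In particular $P(g(x))=x$, and the PPM update is $x_{k+1}=P(g(x_k)+h_kc)$. Put $\ell_c=\varphi(\xE(c))$ and $\X_\ell=\{x\in\X:\varphi(x)\le\ell\}$. The next lemma is standard; compare \citet[Section~2]{GNR} for the quadratic case.

\begin{lemma}[\textbf{Two Parametrizations of a Robust Path}]\label{lem:path}
\
\begin{enumerate}
\item[(i)] If $0\le s<t$ and $P(sc)\ne P(tc)$, then $\ip{c}{\cdot}$ and $\varphi$ are both strictly larger at $P(tc)$. Also $P(tc)\to\xE(c)$ as $t\to\infty$.
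\item[(ii)] $\Gamma(c)=\{P(tc):t\ge0\}\cup\{\xE(c)\}$. For each $\ell\in[\varphi(\xR),\ell_c]$, it has exactly one point $\gamma_c(\ell)$ of risk $\ell$. This point is the unique maximizer of $\ip{c}{\cdot}$ on $\X_\ell$, and it is continuous in $\ell$.
\item[(iii)] For $\ell\ge\varphi(\xR)$, we have $\ell<\ell_c$ if and only if $\max_{\X_\ell}\ip{c}{\cdot}<\max_{\X}\ip{c}{\cdot}$. This is an open condition on $c$.
\end{enumerate}
\end{lemma}

Thus the tails of $\Gamma(c)$ and $\Gamma(c')$ from $x$ are nested exactly when $\gamma_c=\gamma_{c'}$ on $[\varphi(x),\min\{\ell_c,\ell_{c'}\}]$.

\subsection{The Gradient Image of the Domain}
\begin{lemma}[\textbf{No Return to the Interior}]\label{lem:return}
We have $g(\inte\X)=P^{-1}(\inte\X)=\inte g(\X)$. If $g(\X)$ is star-shaped and $P(tc)\in\inte\X$, then $P(sc)\in\inte\X$ for $0<s<t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:A}.

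\section{Theory: When the Proximal Point Trajectory Consists of Pareto Efficient Robust Solutions}\label{sec:theory}

We first give the general criterion. We then work it out for polytopes, planar domains and domains with analytic boundary.

\subsection{Exact Result: General Domain and Uncertainty Set}

\begin{theorem}[\textbf{Equivalence between Exactness and Non-Branching}]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] The PPM is exact.
\item[(b)] There is a kernel $\psi$ such that, for all $c$ and all $h_0,h_1>0$, the iterates $x_1,x_2$ of \eqref{eq:ppm} lie in $\Gamma(c)$.
\item[(c)] The robust paths do not branch.
\end{enumerate}
In the ellipsoidal case they are also equivalent to:
\begin{enumerate}
\item[(d)] There is $h>0$ such that, for all $c$, all iterates with the constant step $h$ lie in $\Gamma(c)$.
\end{enumerate}
\end{theorem}

\subsection{Implication of Theorem \ref{thm:main}}\label{sec:impl}
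The kernel induced by the uncertainty set is exact whenever any kernel is. In the ellipsoidal case, restricting the method to a small constant step does not enlarge the class of exact domains.

When the method is exact, one pass sweeps the frontier. The three-point inequality \citep{CT} gives
\[
h_k\ip{c}{\xE(c)-x_{k+1}}\le D_\varphi(\xE(c),x_k)-D_\varphi(\xE(c),x_{k+1}).
\]
Since $\ip{c}{x_k}$ is nondecreasing, the iterates move along $\Gamma(c)$ and converge to $\xE(c)$ if $\sum_kh_k=\infty$. By uniform continuity of $P$ on compact sets, their spacing tends to zero with $\sup_kh_k$.

The radius can be read from the iterate. Let $x\in\Gamma(c)\setminus\{\xR,\xE(c)\}$. By Lemma~\ref{lem:path}, $x=P(tc)$ for some $t>0$. By \eqref{eq:kkt}, the largest such $t$ is
\begin{equation}\label{eq:tau}
\tau_c(x)=\inf\left\{\frac{\ip{g(x)}{y-x}}{\ip{c}{y-x}}:\ y\in\X,\ \ip{c}{y-x}>0\right\}.
\end{equation}
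On a polytope it suffices to let $y$ range over the vertices. Since $\nabla\varphi=\sigma\nabla\sigma$, the point $x$ solves $(\mathrm{RC}_\alpha)$ for $\alpha=\sigma(x)/\tau_c(x)$. Conversely, a solution of $(\mathrm{RC}_\alpha)$ with $0<\alpha<\infty$ is clearly efficient.

\subsection{Proof of Theorem \ref{thm:main}}
Statement (a) trivially implies (b) and (d). The remaining implications are Propositions~\ref{prop:suff}--\ref{prop:const}, the first of which uses Proposition~\ref{prop:star}. All proofs for this section are in Appendix~\ref{app:B}.

\begin{proposition}[\textbf{Non-Branching Forces a Star-Shaped Gradient Image}]\label{prop:star}
If (c) holds, then $g(\X)$ is star-shaped. In particular, $g(\xR)=0$.
\end{proposition}

\begin{proposition}[\textbf{Non-Branching Gives Exactness}]\label{prop:suff}
Statement (c) implies (a).
\end{proposition}

\begin{proposition}[\textbf{Two Exact Steps Rule Out Branching}]\label{prop:nec}
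Statement (b) implies (c).
\end{proposition}

\begin{proposition}[\textbf{One Exact Step Size Rules Out Branching}]\label{prop:const}
In the ellipsoidal case, (d) implies (c).
\end{proposition}

\subsection{Exact Result: Polytopes and Planar Domains}
For a face $G$, let $g_G$ and $P_G$ be the maps $g$ and $P$ of the domain $G$. Thus $g_G$ is the component of $\nabla\varphi$ parallel to $G$. We count $\X$ as one of its own faces.

\begin{theorem}[\textbf{Exact Polytopes and Planar Domains}]\label{thm:poly}
Let $\X$ be a polytope, or any compact convex set with $d=2$. The PPM is exact if and only if $g_G(G)$ is star-shaped for every face $G$ of dimension at least two. In the ellipsoidal case, this says that each such $G$ contains the minimizer of $\ip{x}{\Sigma x}$ over $\aff G$.
\end{theorem}

On the affine hull of the face of $\Delta^n$ with support $S$, the minimizer is $\Sigma_{SS}^{-1}e/\ip{e}{\Sigma_{SS}^{-1}e}$, where $\Sigma_{SS}$ is the principal submatrix on $S$. We obtain the sharp form of the theorem of \citet{HZ24}.

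\begin{corollary}[\textbf{Simplex Domain and Ellipsoidal Uncertainty Set}]\label{cor:simplex}
For $\X=\Delta^n$ with $n\ge3$ and $\Sigma\succ0$, the PPM is exact if and only if
\[
\Sigma_{SS}^{-1}e\ge0\qquad\text{for all }S\subset\{1,\dots,n\}\text{ with }|S|\ge3.
\]
\end{corollary}

\subsection{Exact Result: Domains with Analytic Boundary}
In the ellipsoidal case, identify $\aff\X$ with $\R^d$ so that the origin is the minimizer of $\varphi$ on $\aff\X$ and the $\Sigma$-inner product becomes the standard one. In these \emph{normal coordinates}, $\varphi(x)=\|x\|^2/2$ up to a constant, $g(x)=x$ and $P=\Pi_\X$.

A compact connected hypersurface $M$ of the unit sphere $S^{d-1}$, with unit normal field $\nu$ tangent to the sphere, is \emph{isoparametric} if its principal curvatures are constant. We say that $\X$ is \emph{generated by} $M$ if each of the sets
\[
M_{a,b}=\{ap+b\nu(p):p\in M\},\qquad (a,b)\in\R^2,
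\]
is either contained in $\X$ or disjoint from it.

\begin{theorem}[\textbf{Exact Analytic Domains and Isoparametric Hypersurfaces}]\label{thm:smooth}
Consider the ellipsoidal case in normal coordinates. Let $d\ge3$ and let $\partial\X$ be a real-analytic hypersurface. The PPM is exact if and only if $0\in\X$ and $\X$ is generated by an isoparametric hypersurface. In particular, an ellipsoid $\{x:\ip{x}{Qx}\le1\}$ is exact if and only if $Q$ has at most two distinct eigenvalues.
\end{theorem}

For $d=3$, $M$ is a circle, so the exact analytic domains are the bodies of revolution that contain the origin and have it on their axis. Higher dimensions are richer. By \citet{Mu}, every isoparametric $M$ has a homogeneous polynomial $\Phi$ of degree $m\in\{1,2,3,4,6\}$ with $\Phi(\cos t\,p+\sin t\,\nu(p))=\cos(m(t-t_0))$ for a constant $t_0$. For small $\epsilon$, the function $\|x\|(1+\epsilon\Phi(x/\|x\|))$ is then the gauge of an exact convex body. This includes the hypersurfaces of \citet{FKM} that are not orbits of any group of isometries.

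The differential geometry in this theorem has a history. The passage from functions with geodesic gradient lines to isoparametric hypersurfaces is the idea behind the work of \citet{Wa} and \citet{Mi} on transnormal functions. Related hypersurfaces with a distinguished principal direction appear in \citet{GPR} and \citet{MTV}, and norms built from isoparametric families appear in \citet{Xu}. What is new here is the equivalence with exactness of the PPM. We prove the geometric step directly.

\section{Performance of the Method: Two Portfolio Examples}\label{sec:ex}
Both examples have $\X=\Delta^n$ and
\[
\Sigma=\begin{pmatrix}I_{n-1}&b\\ b^\top&\beta\end{pmatrix},\qquad \beta>\|b\|^2 .
\]
If $n\notin S$, then $\Sigma_{SS}^{-1}e=e$. If $S=T\cup\{n\}$ with $n\notin T$, then $z=\Sigma_{SS}^{-1}e$ is given by
\begin{equation}\label{eq:arrow}
z_n=\frac{1-\sum_{i\in T}b_i}{\beta-\sum_{i\in T}b_i^2},\qquad z_i=1-b_iz_n\quad(i\in T).
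\end{equation}
A vector is normal to $\Delta^n$ at $x$ exactly when all its entries on the support of $x$ are maximal.

\subsection{A Dominated Iterate under $\Sigma^{-1}e\ge0$}
\textbf{Design.} Take $n=4$, $b=(1,1,-1)$, $\beta=4$, $c=(2,1,0,2)$ and $h_0=h_1=1/3$. Then $\Sigma^{-1}e=(1,1,1,0)\ge0$ and $x_0=(1,1,1,0)/3$. The condition of Corollary~\ref{cor:simplex} fails for $S=\{1,2,4\}$.

\textbf{Results.} The iterates are $x_1=(2,1,0,0)/3$ and $x_2=(12,2,0,1)/15$. Indeed, the residuals $c/3-\Sigma(x_{k+1}-x_k)$ are $(1,1,1,0)/3$ and $(7,7,1,7)/15$, which are normal at $x_1$ and $x_2$ respectively. For $y=(13,2,0,0)/15$,
\[
\ip{c}{y}=\ip{c}{x_2}=\frac{28}{15},\qquad \ip{y}{\Sigma y}=\frac{173}{225}<\frac{180}{225}=\ip{x_2}{\Sigma x_2}.
\]
The nominal optimum is $2>28/15$, so $x_2$ is not a robust solution for any radius.

\subsection{Exactness without Monotonicity}
\textbf{Design.} Take any $n\ge3$, $b=(2,-2,\dots,-2)$ and $\beta=8n$.

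\textbf{Results.} If $|T|=k\ge2$, the numerator in \eqref{eq:arrow} is $2k-3$ or $2k+1$, and the denominator is $8n-4k\ge4k+8$. Hence $0<z_n<1/2$ and $z>0$. By Corollary~\ref{cor:simplex}, the PPM is exact for $\Sigma$ and for all nearby matrices. For $T=\{1\}$ we have $z_n<0$, so by the criterion of \citet{GNR} none of these instances is monotone.

The correspondence $x_k=P((h_0+\dots+h_{k-1})c)$ of earlier work fails here. For $c=(0,-2,\dots,-2,1/2)$, condition \eqref{eq:kkt} gives $P(tc)=e_1$ for $1/2\le t\le2$, although the path ends at $e_n$. With $h_0=h_1=1$ we get $x_1=e_1$. Since $e_1$ is not nominally optimal, $x_2\ne e_1=P(2c)$. The iterate $x_2$ is nevertheless efficient.

\begin{thebibliography}{99}\small
\bibitem[Ben-Tal and Nemirovski(1999)]{BN} A.~Ben-Tal and A.~Nemirovski. Robust solutions of uncertain linear programs. \emph{Oper. Res. Lett.} 25, 1999.
\bibitem[Bertsimas and Sim(2004)]{BS} D.~Bertsimas and M.~Sim. The price of robustness. \emph{Oper. Res.} 52, 2004.
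\bibitem[Brezis(1973)]{Br} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem[Bungert et~al.(2021)]{BBCN} L.~Bungert, M.~Burger, A.~Chambolle and M.~Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. \emph{Anal. PDE} 14, 2021.
\bibitem[Burger et~al.(2016)]{BGMEC} M.~Burger, G.~Gilboa, M.~Moeller, L.~Eckardt and D.~Cremers. Spectral decompositions using one-homogeneous functionals. \emph{SIAM J. Imaging Sci.} 9, 2016.
\bibitem[Chen and Teboulle(1993)]{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3, 1993.
\bibitem[Ferus et~al.(1981)]{FKM} D.~Ferus, H.~Karcher and H.~F. M\"unzner. Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177, 1981.
\bibitem[Garnica et~al.(2011)]{GPR} E.~Garnica, O.~Palmas and G.~Ruiz-Hern\'andez. Hypersurfaces with a canonical principal direction. arXiv:1110.2201, 2011.
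\bibitem[Gonz\'alez-Sanz et~al.(2024)]{GNR} A.~Gonz\'alez-Sanz, M.~Nutz and A.~Riveros Valdevenito. Monotonicity in quadratically regularized linear programs. arXiv:2408.07871, 2024.
\bibitem[Hao and Zhang(2024)]{HZ24} H.~Hao and P.~Zhang. Approximating multiple robust optimization solutions in one pass via proximal point methods. arXiv:2410.02123, October 2024.
\bibitem[Hao and Zhang(2025)]{HZ25} H.~Hao and P.~Zhang. Robust paths: geometry and computation. arXiv:2508.20039, 2025.
\bibitem[Iusem et~al.(1999)]{ISC} A.~N. Iusem, B.~F. Svaiter and J.~X. da~Cruz Neto. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. \emph{SIAM J. Control Optim.} 37, 1999.
\bibitem[Manfio et~al.(2019)]{MTV} F.~Manfio, R.~Tojeiro and J.~Van der Veken. Geometry of submanifolds with respect to ambient vector fields. arXiv:1909.02892, 2019.
\bibitem[Miyaoka(2013)]{Mi} R.~Miyaoka. Transnormal functions on a Riemannian manifold. \emph{Differential Geom. Appl.} 31, 2013.
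\bibitem[M\"unzner(1980--81)]{Mu} H.~F. M\"unzner. Isoparametrische Hyperfl\"achen in Sph\"aren, I and II. \emph{Math. Ann.} 251, 1980, and 256, 1981.
\bibitem[Wang(1987)]{Wa} Q.-M. Wang. Isoparametric functions on Riemannian manifolds. I. \emph{Math. Ann.} 277, 1987.
\bibitem[Xu(2020)]{Xu} M.~Xu. Minkowski norm and Hessian isometry induced by an isoparametric foliation on the unit sphere. arXiv:2009.13779, 2020.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:prelim}}\label{app:A}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}}]
If $x=P(sc)$ and $y=P(tc)$ differ, uniqueness of the maximizers gives
\[
s\ip{c}{y-x}<\varphi(y)-\varphi(x)<t\ip{c}{y-x}.
\]
Hence $\ip{c}{y-x}>0$ and $\varphi(y)>\varphi(x)$. Also
\[
0\le t\ip{c}{\xE(c)-P(tc)}\le\ell_c-\varphi(P(tc)).
\]
So every cluster point as $t\to\infty$ is nominally optimal with risk at most $\ell_c$, and equals $\xE(c)$. This proves (i).

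By its definition, each $x$ in $\{P(tc):t\ge0\}\cup\{\xE(c)\}$ is the unique maximizer of $\ip{c}{\cdot}$ on $\X_{\varphi(x)}$, and so is efficient. The risks of these points fill $[\varphi(\xR),\ell_c]$. Any other point is dominated by the one of equal risk or by $\xE(c)$. Thus $\varphi$ is a continuous bijection from the compact set $\Gamma(c)$ onto this interval, and its inverse is continuous. This proves (ii).

For (iii), note that $\X_\ell$ contains a nominal optimum exactly when $\ell\ge\ell_c$, and that both maxima are continuous in $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:return}}]
The first equality is \eqref{eq:kkt}. It shows that $g(\inte\X)$ is open. If $x\in\partial\X$, take $0\ne w\in N(x)$. For $\epsilon>0$ we have $P(g(x)+\epsilon w)=x$. Since $P\circ g$ is the identity, $g(x)+\epsilon w\notin g(\X)$. So $g(x)\notin\inte g(\X)$, which proves the second equality. Finally, the interior of a star-shaped set is mapped into itself by multiplication by $s/t\in(0,1)$.
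\end{proof}

\section{Proofs for Section \ref{sec:theory}}\label{app:B}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:star}}]
Let $x\in\inte\X$ be such that $c:=g(x)\notin\R g(\xR)$. Such points are dense in $\X$, because $g(\inte\X)$ is open, $P$ is continuous and $d\ge2$. We claim that $P(tc)\in\inte\X$ for $0<t\le1$.

Otherwise, let $s\in(0,1)$ be the largest parameter with $y:=P(sc)\in\partial\X$. We have $g(P(tc))=tc$ for $s<t\le1$. Hence $g(y)=sc$, and so $y\ne\xR$. Take $0\ne w\in N(y)$. It is not a positive multiple of $c$, since $\ip{c}{x-y}>0$. It is not a negative multiple, since $-g(y)\in N(y)$ would give $y=P(0)=\xR$. So $c$ and $w$ are linearly independent.

Fix $\ell\in(\varphi(y),\varphi(x))$. The point $z=\gamma_c(\ell)$ is interior, and $g(z)$ is a positive multiple of $c$. Let $c'=c+\epsilon w$, with $\epsilon>0$ so small that $\ell<\ell_{c'}$. Then $y=P(sc')\in\Gamma(c')$, so non-branching gives $z=\gamma_{c'}(\ell)=P(t'c')$ for some $t'$. As $z$ is interior, $g(z)=t'c'$. This contradicts the independence of $c$ and $w$.

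The claim gives $tg(x)\in g(\X)$ for $0<t\le1$. Since $g(\X)$ is compact, this extends to all $x\in\X$ and $t\in[0,1]$. A point with $g(x)=0$ equals $P(0)=\xR$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:suff}}]
Let $x\in\Gamma(c)$ and $y(h)=P(g(x)+hc)$. By induction it suffices to show $y(h)\in\Gamma(c)$ for all $h>0$. If $x=\xR$, then $y(h)=P(hc)$ by Proposition~\ref{prop:star}. If $x=\xE(c)$, then $c\in N(x)$ and $y(h)=x$.

Otherwise, rescale $c$ so that $x=P(c)$, and write $c=g(x)+w$ with $w\in N(x)$. Put $c'=g(x)+\frac{h}{1+h}w$. Then
\[
x=P(c'),\qquad y(h)=P((1+h)c').
\]
So $y(h)$ lies in the tail of $\Gamma(c')$ from $x$. By non-branching, $y(h)\in\Gamma(c)$ whenever $\varphi(y(h))\le\ell_c$.

Suppose $\varphi(y(h))>\ell_c$. Since $y(0)=x$, some $h'\in(0,h)$ has $\varphi(y(h'))=\ell_c$. By what we just proved, $y(h')=\xE(c)$. Now $c\in N(\xE(c))$, so adding $(h-h')c$ in \eqref{eq:kkt} gives $y(h)=\xE(c)$. This is a contradiction.
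\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nec}}]
\emph{Step 1: reduction to $\psi=\varphi$.} Replace $\psi$ by $D_\psi(\cdot,\xR)$. This leaves the iteration unchanged and gives $\nabla\psi(\xR)=0$. Let $\Gamma_\psi(c)$ be the path defined with $\psi$ as the risk. By Lemma~\ref{lem:path} it is the closure of the set of first iterates, so $\Gamma_\psi(c)\subset\Gamma(c)$. The function $\ip{c}{\cdot}$ maps each of these sets bijectively onto $[\ip{c}{\xR},\max_\X\ip{c}{\cdot}]$. Hence the two sets are equal and have the same tails. We may therefore assume $\varphi=\psi$ and $g(\xR)=0$. Taking $h_0=1$ in (b) gives
\begin{equation}\label{eq:two}
x=P(c),\quad h>0\quad\Longrightarrow\quad P(g(x)+hc)\in\Gamma(c).
\end{equation}

\emph{Step 2: varying the multiplier.} Fix $x\in\X$, $w\in N(x)$ and $\ell>\varphi(x)$. For $\theta\ge0$ put $c_\theta=g(x)+\theta w$, so that $P(c_\theta)=x$. Define
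\[
u(\theta)=\max_{y\in\X_\ell}\ip{c_\theta}{y-x},\qquad U(\theta)=\max_{y\in\X}\ip{c_\theta}{y-x}.
\]
Both are convex and continuous. Since $w\in N(x)$, we have $0\le u\le U\le U(0)$. The set
\[
J=\{\theta\ge0:u(\theta)<U(\theta)\}=\{\theta\ge0:\ell<\ell_{c_\theta}\}
\]
is relatively open in $[0,\infty)$. On $J$, the point $y(\theta)=\gamma_{c_\theta}(\ell)$ is the unique maximizer in $u(\theta)$, so it is continuous in $\theta$.

Let $\theta\in J$ be positive. Then $y(\theta)=P(tc_\theta)$ for some $t>1$. With $\theta'=t\theta/(t-1)>\theta$ we have
\[
tc_\theta=g(x)+(t-1)c_{\theta'}.
\]
By \eqref{eq:two}, $y(\theta)\in\Gamma(c_{\theta'})$. So $y(\theta)$ maximizes both $\ip{c_\theta}{\cdot}$ and $\ip{c_{\theta'}}{\cdot}$ on $\X_\ell$, and hence all their convex combinations. Thus $y$ is constant on a right neighborhood of each positive point of $J$. Being continuous, $y$ is constant on each component of $J$. In particular, $u$ is affine on each component.

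\emph{Step 3: every component of $J$ contains $0$.} A component that does not is an interval $(\theta_0,\theta_1)$ with $\theta_0\ge0$ and $\theta_0\notin J$. On it, $U-u$ is convex and positive, and it vanishes at $\theta_0$. If $\theta_1<\infty$, it also vanishes at $\theta_1$, which contradicts convexity. If $\theta_1=\infty$, it is convex and bounded on a half-line, hence nonincreasing. This is again a contradiction.

Consequently $1\in J$ implies $y(1)=y(0)$. In other words,
\[
x=P(c),\quad\varphi(x)<\ell<\ell_c\quad\Longrightarrow\quad\gamma_c(\ell)=\gamma_{g(x)}(\ell).
\]
The right side does not involve $c$. If two nontrivial tails start at $x\ne\xR$, rescale their costs so that $x=P(c)=P(c')$. Then $\gamma_c=\gamma_{c'}$ on $(\varphi(x),\min\{\ell_c,\ell_{c'}\})$, and at the endpoints by continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:const}}]
Use normal coordinates. Rescaling $c$ shows that (d) holds for every $h>0$. An interior point $y\ne\xR$ is the first iterate for $c=y-\xR$ and $h=1$. It is therefore efficient, and $y=t(y-\xR)$ for some $t>0$. So $\xR\in\R y$ for all such $y$. Since $d\ge2$, we get $\xR=0$.

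Let $T(x)$ be the tangent cone at $x$. We use the following facts \citep[Chapters III and IV]{Br}. The inclusion $\dot y\in c-N(y)$, $y(0)=0$, has a unique Lipschitz solution $y_c$. Its right derivative is $\Pi_{T(y_c)}c$ at every time. Finally, $y_c(s)$ is the limit as $k\to\infty$ of the $k$th iterate with step $s/k$.

Thus $y_c$ stays in $\Gamma(c)$. The value $\ip{c}{y_c}$ increases strictly until it is optimal. It tends to the optimum, because $\frac{d}{ds}\frac12\|y_c-\xE(c)\|^2\le-\ip{c}{\xE(c)-y_c}$. So $y_c$ traverses $\Gamma(c)\setminus\{\xE(c)\}$. We claim that
\begin{equation}\label{eq:dir}
\tau_c(x)\,\Pi_{T(x)}c=\Pi_{T(x)}x\qquad\text{for }x\in\Gamma(c)\setminus\{0,\xE(c)\},
\end{equation}
where $\tau_c(x)$ is the largest $t$ with $P(tc)=x$, as in \eqref{eq:tau}.

Rescale $c$ so that $\tau_c(x)=1$. Write $c=x+w$ with $w\in N(x)$, and put $v=\Pi_{T(x)}c\ne0$. At time $\epsilon$ after $x$, the flow is at $y_\epsilon=x+\epsilon v+o(\epsilon)$. By Lemma~\ref{lem:path}, $y_\epsilon=P(t_\epsilon c)$ with $t_\epsilon\to1$. Dividing $\ip{t_\epsilon c-y_\epsilon}{y_\epsilon-x}\ge0$ by $\epsilon$ and passing to the limit gives $\ip{w}{v}\ge0$. As $v\in T(x)$, we conclude that $\ip{w}{v}=0$ and $\ip{x}{v}=\ip{c}{v}=\|v\|^2$.

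For $c_\theta=x+\theta w$ with $\theta>0$, we have $P(c_\theta)=x$, $\ip{c_\theta}{v}>0$ and $\ip{tc_\theta-x}{v}=(t-1)\|v\|^2$. So $x\ne\xE(c_\theta)$ and $\tau_{c_\theta}(x)=1$. The previous paragraph, applied to $c_\theta$, gives $\Pi_{T(x)}c_\theta\perp w$. Hence
\[
\Pi_{T(x)}c_\theta=\Pi_{T(x)\cap w^\perp}c_\theta=\Pi_{T(x)\cap w^\perp}x .
\]
This does not depend on $\theta$. Comparing $\theta=1$ with $\theta\to0$ proves \eqref{eq:dir}.

Along a tail from $x\ne0$, before its endpoint, $\tau_c(y_c(s))$ is positive, finite and nondecreasing. So the time change $dr=ds/\tau_c(y_c(s))$ is locally bi-Lipschitz. By \eqref{eq:dir}, it turns the tail into a solution of
\[
dy/dr=\Pi_{T(y)}y\in y-N(y)\quad\text{a.e.},\qquad y(0)=x .
\]
By monotonicity of $N$, two solutions satisfy $\frac{d}{dr}\|y-\tilde y\|^2\le2\|y-\tilde y\|^2$. They therefore agree while both are defined. Taking closures, any two tails from $x$ are nested.
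\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:poly}}]
In the ellipsoidal case $g_G$ is affine, so $g_G(G)$ is convex. It is then star-shaped exactly when it contains $0$, that is, when $G$ contains the minimizer of $\varphi$ on $\aff G$. By Theorem~\ref{thm:main}, it remains to show that the condition on the faces is equivalent to non-branching.

\emph{Necessity.} The face $G=\X$ is covered by Proposition~\ref{prop:star}. Let $G$ be a proper face of a polytope, with $\dim G\ge2$, and let $q$ expose it: $G=\arg\max_\X\ip{q}{\cdot}$. Given $c$ and $s>0$, all sufficiently large $K$ satisfy
\[
P(t(c+Kq))=P_G(tc)\qquad\text{for all }t\ge s.
\]
To see this, put $y=P_G(tc)$. We need $\ip{c+Kq-g(y)/t}{v-y}\le0$ for each vertex $v$ of $\X$. For $v\in G$ this is the optimality of $y$. For the other vertices, $\ip{q}{v-y}$ is a negative constant, and the remaining terms are bounded uniformly in $t\ge s$.

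So a nontrivial tail for the domain $G$, from a point other than the risk minimizer of $G$, is also a tail for $\X$ from a point other than $\xR$. Hence the paths of $G$ do not branch, and Proposition~\ref{prop:star} applies to $G$.

\emph{Sufficiency.} It is enough to show that two nontrivial tails from a point $x\ne\xR$ share a nondegenerate initial arc. Indeed, applying this at the largest risk level up to which they agree shows that one of them ends there. Let $x\in\Gamma(c)\setminus\{\xR,\xE(c)\}$ and $s=\tau_c(x)>0$.

\emph{Polytopes.} Let $F$ be the face with $x\in\ri F$. For $t$ slightly larger than $s$, the point $P(tc)$ differs from $x$. By continuity it lies in the relative interior of a face $G_t$ that contains $x$. If $\dim G_t\ge2$, Lemma~\ref{lem:return} for the domain $G_t$ gives $x\in\ri G_t$. So either $G_t=F$, or $x$ is a vertex and $G_t$ is an edge.

If $x$ is not a vertex, then $x$ and $P(tc)$ both lie in $\ri F$. The component of $sc$ parallel to $F$ is $g_F(x)$, so $P(tc)=P_F((t/s)g_F(x))$. This arc does not depend on $c$.

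Now let $x$ be a vertex. Call an edge at $x$, with direction $u$ pointing away from $x$, \emph{ascending} if $\ip{g(x)}{u}>0$. Suppose an edge equals $G_t$ along a sequence $t\downarrow s$. Lemma~\ref{lem:path} gives $\ip{c}{u}>0$, and \eqref{eq:kkt} gives $\ip{g(P(tc))}{u}=t\ip{c}{u}$. In the limit, the edge is ascending. There are finitely many edges, so $G_t$ is ascending for all $t$ close to $s$. It remains to show that at most one edge at $x$ is ascending.

The edges and two-dimensional faces at $x$ correspond to the vertices and edges of the vertex figure, a polytope obtained by slicing the tangent cone. Its vertices with $\ip{g(x)}{\cdot}>0$ span a connected subgraph, because each is joined by an increasing edge path to the face where this function is maximal. So if there are two ascending edges, then some two-dimensional face $G$ has both its edges at $x$ ascending. Then $x$ minimizes $\varphi$ on $G$ and $g_G(x)\ne0$. But $0\in g_G(G)$ means that $g_G$ vanishes at the minimizer, a contradiction.

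\emph{Planar domains.} If $x$ is interior, then $sc=g(x)$, so $x$ determines the path. If $x\in\partial\X$, Lemma~\ref{lem:return} shows that each tail from $x$ is an arc of $\partial\X$. Suppose two tails leave $x$ in opposite senses along $\partial\X$. The risk increases along both, so the one-sided unit tangents $u_\pm$ satisfy $\ip{g(x)}{u_\pm}\ge0$. If $x$ is a corner, the $u_\pm$ generate the tangent cone, and $-g(x)\in N(x)$. Otherwise $u_-=-u_+$, and one of $\pm g(x)$ lies in $N(x)$. Now $-g(x)\in N(x)$ gives $x=\xR$. And $g(x)\in N(x)$ gives $sc\in N(x)$, so $x=\xE(c)$. Both were excluded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:smooth}}]
A compact analytic hypersurface contains no segment, so $\X$ is strictly convex. Let $\eta(y)$ be the outer unit normal at $y\in\partial\X$. Call a two-dimensional linear subspace $H$ \emph{invariant} if it meets $\inte\X$ and $\eta(y)\in H$ for all $y\in H\cap\partial\X$.

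For a hypersurface $M\subset S^{d-1}$ with unit normal $\nu$, write $H_p=\spn\{p,\nu(p)\}=(T_pM)^\perp$. Let $A_p=-d\nu_p:T_pM\to T_pM$ be the shape operator, whose eigenvalues are the principal curvatures.

\emph{Sufficiency.} Each $c$ lies in some $H_p$: take $p$ maximizing $\ip{c}{\cdot}$ on $M$. Since $M$ generates $\X$, the sections $\X\cap H_p$ are congruent. They contain $0$ and cover $\X$, so each has more than one point. By strict convexity, each meets $\inte\X$.

Let $y=ap+b\nu(p)\in\partial\X$. As $M_{a,b}\subset\X$, the function $q\mapsto\ip{\eta(y)}{aq+b\nu(q)}$ on $M$ is maximal at $p$. Hence $\eta(y)\perp(aI-bA_p)T_pM$, and $\eta(y)\in H_p$ whenever $aI-bA_p$ is invertible. The other points $y$ of $H_p\cap\partial\X$ lie on finitely many lines, so they are finite in number. By continuity, $H_p$ is invariant.

If $H$ is invariant, the outer normal of the planar body $\X\cap H$ at a boundary point $y$ is $\eta(y)$. So $\Pi_\X=\Pi_{\X\cap H}$ on $H$. For $c\in H$, the robust path and the iterates are therefore those of the domain $\X\cap H$. This planar domain contains $0$, so it is exact by Theorem~\ref{thm:poly}.

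\emph{Necessity.} By Theorem~\ref{thm:main} and Proposition~\ref{prop:star}, the paths do not branch and $\xR=0\in\X$.

\emph{Step 1: if $x\in\partial\X$ and $x,\eta(x)$ are independent, then $H=\spn\{x,\eta(x)\}$ is invariant.} The plane $H$ contains the interior points $x-\epsilon\eta(x)$ for small $\epsilon>0$. It is therefore transversal to $\partial\X$, and $H\cap\partial\X$ is a connected analytic curve.

Take $c=x$. Then $x=P(c)$ and $c\notin N(x)$, so $\varphi(x)<\ell_c$. Let $y=\gamma_c(\ell)$ with $\varphi(x)<\ell<\ell_c$. For small $\epsilon>0$, the cost $c'=x+\epsilon\eta(x)$ has $P(c')=x$ and $\ell<\ell_{c'}$. By non-branching, $y=\gamma_{c'}(\ell)$. By \eqref{eq:kkt}, positive multiples of both $c$ and $c'$ lie in $y+N(y)$. Since $c$ and $c'$ span $H$, it follows that $y\in\partial\X$ and $\spn\{y,\eta(y)\}=H$. Thus $\eta\in H$ on an arc of $H\cap\partial\X$, and by analyticity on the whole curve.

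\emph{Step 2: the case $0\in\inte\X$.} The gauge $\mu$ of $\X$ is analytic away from $0$, by the implicit function theorem. Let $f$ be its restriction to $S^{d-1}$, with spherical gradient $\nabla_Sf$. If $f$ is constant, then $\X$ is a centered ball and any equator generates it.

Otherwise, use Sard's theorem to choose a component $M$ of a nonempty regular level set of $f$, and put $\nu=\nabla_Sf/\|\nabla_Sf\|$. For $p\in M$, the normal of $\X$ at $p/f(p)$ is parallel to $\nabla\mu(p)=f(p)p+\nabla_Sf(p)$. By Step~1, $H_p$ is invariant. Hence $\nabla\mu$ maps $H_p\setminus\{0\}$ into $H_p$.

Let $E_t(p)=\cos t\,p+\sin t\,\nu(p)$. Its differential $\cos t\,I-\sin t\,A_p$ takes values in $H_p^\perp$. So $f\circ E_t$ has zero differential on the connected manifold $M$, and
\[
f(E_t(p))=F(t)\qquad(p\in M)
\]
for a function $F$ of $t$ alone. This says that $M$ generates $\X$. Moreover, $\nabla_Sf(E_t(p))$ lies in $H_p$, so
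\[
\nabla_Sf(E_t(p))=F'(t)\,\bigl(-\sin t\,p+\cos t\,\nu(p)\bigr).
\]
If $F'(t)\ne0$, the smooth map $q\mapsto\cos t\,q-\sin t\,\nabla_Sf(q)/F'(t)$ is thus a left inverse of $E_t$, and $\cos t\,I-\sin t\,A_p$ is invertible. All principal curvatures of $M$ therefore lie in
\[
\{\cot t:\ 0<t<\pi,\ F'(t)=0\}.
\]
This set is finite, because $F$ is analytic on $\R$ and $F'(0)>0$. The ordered principal curvatures are continuous on $M$, so they are constant.

\emph{Step 3: the case $0\in\partial\X$.} Put $\eta_0=\eta(0)$. Every invariant plane contains $\eta_0$. For $x\in\partial\X\setminus\R\eta_0$, either $\eta(x)$ is parallel to $x$ or Step~1 applies. In both cases $\eta(x)\in\spn\{x,\eta_0\}$. So for every skew-symmetric $B$ with $B\eta_0=0$, the vector field $x\mapsto Bx$ is tangent to $\partial\X$. Hence $\X$ is invariant under all rotations that fix $\eta_0$. As $d\ge3$, these act transitively on the equator $M=S^{d-1}\cap\eta_0^\perp$. This equator is isoparametric with $\nu\equiv\eta_0$, and it generates $\X$.

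\emph{Ellipsoids.} Here $\eta(x)$ is parallel to $Qx$. If the PPM is exact, Step~1 shows that $\spn\{x,Qx\}$ is mapped into itself by $Q$ for every $x$. Taking $x$ with a nonzero component in every eigenspace shows that $Q$ has at most two distinct eigenvalues. Conversely, in that case every $c$ lies in a plane spanned by two eigenvectors. Such a plane is invariant, and the last paragraph of the sufficiency proof applies.
\end{proof}

\end{document}
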